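\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\title{A Short Proof of Identification with a Gaussian Outcome and a Confounder Missing Not at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A confounder whose missingness depends on its own value can prevent identification of a causal effect. Sun and Fu showed that, for a Gaussian outcome and treatment-independent missingness, a tail condition identifies the conditional average treatment effect, and a logistic missingness model with one known sign identifies the full data distribution. We give a short, self-contained proof of all three parts of their theorem. The treatment effect is a quotient of two limits computed from the complete-case log density, and the logistic model is read off from the height and location of a peak in its negative second derivative. The proof removes a differentiability assumption. It also shows that no sign needs to be known when the probability of a complete case is at least one half.
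\end{abstract}

\section{Introduction}

Causal conclusions from observational data rest on adjustment for confounders, some of which are recorded for only part of the sample. When the chance of recording a confounder depends on its value, different causal effects may be compatible with the same observed data, and further assumptions are needed to tell them apart.

Several such assumptions have been studied. \cite{DingGeng} treated discrete covariates and outcomes in randomised experiments, \cite{MiaoTchetgen} used a shadow variable, and \cite{YangWangDing} took the missingness to be conditionally independent of the outcome. \cite{SunFu} instead took it to be conditionally independent of a binary treatment. Their main identification result, Theorem~1 of their paper, concerns Gaussian outcomes and is our subject. They approach it through two general criteria that compare density ratios under two parameter values.

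The closest precursor is \cite{MiaoDingGeng}, who studied a normal outcome that is itself missing, under a general monotone link. Their Theorems~1--3 identify the variance and the absolute slopes of the missingness model, and identify the whole model once the sign of the outcome slope is known. They also exhibited the sign ambiguity of the logistic link. Their covariates are fully observed, so their statements do not directly cover a missing confounder, whose unknown density multiplies the complete-case likelihood. More recently, \citet[Theorem~4]{Morikawa} used a tail condition like that of Sun and Fu in another Gaussian identification problem.

Our aim is to prove Sun and Fu's theorem by direct calculation. Three of the ingredients are borrowed: recovering a normal variance from the tail, cancelling the missing probability between treatment arms as in Proposition~2 of \cite{SunFu}, and inverse probability weighting \citep{HorvitzThompson}. The simplification lies in the logistic case. Differentiating the complete-case log density twice removes the confounder density, the propensity score and the regression function together. What remains is a constant plus the familiar logistic information function, whose graph displays the missingness model up to one sign. Parts (b) and (c) of the theorem then follow at once, with no auxiliary criterion, no functional equation to solve and no case analysis. We do not know of an earlier use of this observation. The proofs of \cite{SunFu} and \cite{MiaoDingGeng} are in supplements that we have not seen, so our comparison rests on their main texts. No result from either paper is assumed below.

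Section~2 states and proves the theorem and then examines when the sign information is needed. Section~3 concludes. The appendices deal with null sets and verify an example.

\section{Identification}

\subsection{Notation and Assumptions}

Let $A\in\{0,1\}$ be the treatment, $Y$ the outcome, $Y(0)$ and $Y(1)$ the potential outcomes, and $\bm C=(C_1,\ldots,C_m)^{\mathrm T}$ the confounders. The indicator $R$ equals $1$ if $C_1$ is recorded and $0$ otherwise, while $(A,Y,R,C_2,\ldots,C_m)$ is always recorded. The assumptions of \cite{SunFu} are
\begin{gather}
Y=AY(1)+(1-A)Y(0), \tag{2.1}\\
0<P(A=1\mid \bm C)<1, \tag{2.2}\\
\{Y(1),Y(0)\}\indep A\mid \bm C, \tag{2.3}\\
P(R=1\mid A,\bm C,Y)>0, \tag{2.4}\\
R\indep A\mid(\bm C,Y). \tag{2.5}
\end{gather}
Write $\pi(\bm c,y)=\pr(R=1\mid \bm c,y)$ and $\mu_a(\bm c)=E(Y\mid a,\bm c)$. By (2.1)--(2.3), the conditional average treatment effect is
\[
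\tau(\bm c)=E[Y(1)-Y(0)\mid \bm c]=\mu_1(\bm c)-\mu_0(\bm c).
\]

A quantity is \emph{identifiable} if, among the models satisfying the stated hypotheses, it is determined by the observed data densities. Like Sun and Fu, we compare densities pointwise. Functions of $\bm c$ and their derivatives are taken on the set of possible confounder values $\{\bm c:\pr(\bm c)>0\}$. Appendix~A gives the almost-everywhere version.

\subsection{A Direct Identification Strategy}

By (2.5), the observed density of the complete cases is
\begin{equation}
\pr(a,\bm c,y,R=1)=\pr(a,\bm c)\,\pr(y\mid a,\bm c)\,\pi(\bm c,y). \tag{2.6}\label{factor}
\end{equation}
We study its logarithm as a function of $y$ for fixed $\bm c$, so that the unknown factor $\pr(a,\bm c)$ contributes only an additive constant. Once $\pi$ is identified, dividing \eqref{factor} by $\pi>0$ gives the full data distribution $\pr(a,\bm c,y)$.

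\subsection{Identification with a Gaussian Outcome}

The logistic missingness model is
\begin{equation}
\logit \pi(\bm c,y)=M(\bm c)+\alpha y,\qquad \alpha\neq0. \tag{2.7}\label{logistic}
\end{equation}
We leave $\mu_0$, $\mu_1$ and $M$ unrestricted, which covers every parametric form allowed by Sun and Fu. The following is their Theorem~1, without their requirement in part (a) that $\pi$ be twice differentiable in $y$.

\begin{theorem}\label{main}
Assume (2.1)--(2.5) and $Y\mid a,\bm c\sim N(\mu_a(\bm c),\phi)$, with $\phi>0$ unknown.
\begin{enumerate}[(a)]
\item If $\pi(\bm c,y)^{1/y^2}\to1$ as $y\to\infty$ for each $\bm c$, then $\tau(\bm c)$ is identifiable.
\item Under \eqref{logistic}, a known sign of $\alpha$ identifies the full data distribution.
\item Under \eqref{logistic}, the same conclusion holds if, for some given $j$ and $\bm c_0$, the derivative $\partial M(\bm c_0)/\partial c_j$ is nonzero and has a known sign.
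\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\bm c$. The observed data determine the functions $\ell_a(y)=\log\pr(a,\bm c,y,R=1)$, $a=0,1$, which are finite by (2.2) and (2.4). Substituting the normal density in \eqref{factor} gives
\begin{equation}
\ell_a(y)=k_a+\frac{\mu_a(\bm c)}{\phi}\,y-\frac{y^2}{2\phi}+\log\pi(\bm c,y), \tag{2.8}\label{log}
\end{equation}
where $k_a$ does not depend on $y$.

(a) The term $\log\pi$ is $o(y^2)$ by hypothesis, and it cancels from $\ell_1-\ell_0$. Hence
\[
\lim_{y\to\infty}\frac{\ell_1(y)-\ell_0(y)}{y}=\frac{\tau(\bm c)}{\phi},
\qquad
\lim_{y\to\infty}\frac{-2\ell_0(y)}{y^2}=\frac1\phi .
\]
The quotient of these two limits is $\tau(\bm c)$.

(b) and (c). Under \eqref{logistic} we have $\partial\pi/\partial y=\alpha\pi(1-\pi)$, so differentiating \eqref{log} twice gives
\begin{equation}
-\ell_0''(y)=\frac1\phi+\alpha^2\,\pi(\bm c,y)\{1-\pi(\bm c,y)\}. \tag{2.9}\label{peak}
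\end{equation}
As $y$ runs over the real line, $\pi(\bm c,y)$ takes each value in $(0,1)$ exactly once. The known function $-\ell_0''$ therefore has a unique maximiser $y^*(\bm c)$, the point where $\pi=1/2$, and its maximum exceeds its infimum by $h=\alpha^2/4$. Since $M(\bm c)+\alpha y^*(\bm c)=0$,
\begin{equation}
(\alpha,\,M)=\pm\,2\sqrt h\;(1,\,-y^*), \tag{2.10}\label{sign}
\end{equation}
where the sign is that of $\alpha$ and so is the same for all $\bm c$. Reversing this sign reverses both $\alpha$ and $\partial M(\bm c_0)/\partial c_j$, so either hypothesis fixes it. This identifies $\pi$, and \eqref{factor} gives the full data distribution.
\end{proof}

\emph{Remark 1.}\quad The calculation is made at one value of $\bm c$ at a time, so $\phi$ may depend on $\bm c$. Parts (b) and (c) use normality in one treatment arm only. They also identify the average treatment effect $E[\tau(\bm C)]$ whenever it exists.

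\medskip

The proof used only the complete cases. The requirement that the recovered density integrate to one often determines the remaining sign.

\begin{corollary}\label{half}
Assume (2.1)--(2.5), the Gaussian outcome model and \eqref{logistic}. If $P(R=1)\geq1/2$, the full data distribution is identifiable without any sign information.
\end{corollary}

\begin{proof}
By \eqref{sign}, the only candidates for the probability of a complete case are $\pi$ and $1-\pi$. Suppose that both are compatible with the observed data. Dividing \eqref{factor} by either one then gives a probability density, so $E[R/\pi]=E[R/(1-\pi)]=1$, where $\pi=\pi(\bm C,Y)$. Adding the two equations gives
\[
2=E\left[\frac{R}{\pi(1-\pi)}\right]>4P(R=1),
\]
because $\pi(1-\pi)<1/4$ outside the null event $\{Y=y^*(\bm C)\}$. Thus $P(R=1)<1/2$, a contradiction.
\end{proof}

\emph{Remark 2.}\quad The condition in Corollary~\ref{half} concerns an observable probability. In the survey data analysed by \cite{SunFu}, more than $80\%$ of the cases are complete.

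\medskip

The constant $1/2$ cannot be lowered, even for linear $\mu_a$ and $M$. To show this, we adapt the sign reversal in Example~3 of \cite{MiaoDingGeng} to a missing confounder.

\medskip

\textbf{Example 1.}\quad Let $t\neq0$, $P(A=1)=1/2$, and
\begin{gather*}
C\mid a\sim N(a+t/2,\,1),\qquad Y\mid a,c\sim N(a+c-t/2,\,1),\\
\logit\pi(c,y)=t(y-2c).
\end{gather*}
The values $t$ and $-t$ give the same observed data distribution but different values of $E(C)=(1+t)/2$. Moreover, $P(R=1)\to1/2$ as $t\to0$. Appendix~B verifies these claims.

\section{Conclusions}

All three parts of Sun and Fu's Gaussian identification theorem follow from the expression \eqref{log} for the complete-case log density. Its growth in $y$ gives the conditional average treatment effect, and its second derivative gives the logistic missingness model up to sign. That sign can be ambiguous only when more than half of the population has the confounder missing.

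The formulas involve tails and derivatives of a density, and we do not propose them as estimators. For estimation, and for extreme value and binary outcomes, which are not treated here, we refer to \cite{SunFu}.

\appendix

\section{Null Sets}

Suppose that two models, distinguished by a tilde, are only assumed to have the same observed law. Take densities in $\bm c$ with respect to the sum $\nu$ of their two laws of $\bm C$, so that these laws may be arbitrary. By Fubini's theorem, for $\nu$-almost every $\bm c$, their complete-case densities \eqref{factor} agree for both $a$ and almost every $y$. For $\nu$-almost every $\bm c$ at least one model has $\pr(\bm c)>0$, and then both do, because the other factors are positive.

Fix such a $\bm c$. The limits in part (a) exist in each model and can be computed along a sequence on which the densities agree, so $\tilde\tau(\bm c)=\tau(\bm c)$. Under \eqref{logistic} the densities are continuous in $y$, so they agree for every $y$. Then \eqref{sign} gives $(\tilde\alpha,\tilde M)=\pm(\alpha,M)$ almost everywhere, and part (b) and Corollary~\ref{half} follow as before.

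Part (c) also follows as before, once its hypothesis is read as a statement about $M$ on the values that $\bm C$ takes. Precisely, $\tilde M=-M$ almost everywhere must entail opposite derivatives at $\bm c_0$. This holds if the candidate functions $M$ are continuous and the support of $\bm C$ contains a segment through $\bm c_0$ in direction $j$, because $M+\tilde M$ then vanishes on that segment. It also holds, for discrete confounders too, if $M(\bm c)=\bm\theta^{\mathrm T}\bm b(\bm c)$ with $\bm b$ known and the components of $\bm b(\bm C)$ linearly independent as random variables, because then $\tilde{\bm\theta}=-\bm\theta$.

Some such reading is needed for (c) to be true at all. In Example~1, adjoin an independent confounder $C_2$, uniform on $(0,1)$, and add $\max(c_2-1,0)^2$ to $M$. The models $t$ and $-t$ still have the same observed law, although both have $\partial M/\partial c_2=2$ at the impossible value $c_2=2$.

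\section{Details of Example 1}

Put $Z=Y-2C$. Given $A=a$, the pair $(C,Y)$ is normal with means $a+t/2$ and $2a$, variances $1$ and $2$, and covariance $1$. Thus the law of $(A,Y)$ does not involve $t$, and $Z\sim N(-t,2)$ is independent of $(A,Y)$. Since $\logit\pi=tZ$, the pair $(Z,R)$ is also independent of $(A,Y)$. Up to a constant free of $t$, its density on $\{R=1\}$ is
\[
e^{-(z+t)^2/4}\,\frac{e^{tz}}{1+e^{tz}}=\frac{e^{-(z^2+t^2)/4}}{2\cosh(tz/2)},
\]
which is even in $t$. So $(A,Y,R,RZ)$ has the same law under $t$ and $-t$. The same holds for the observed data $(A,Y,R,RC)$, because $RC=(RY-RZ)/2$. As $t\to0$, $tZ\to0$ in probability, and hence $P(R=1)\to1/2$.

Finally, define $Y(a)=Y+a-A$. Then (2.1) holds, and (2.3) holds because $Y(a)-C$ is independent of $(A,C)$. Assumptions (2.2), (2.4) and (2.5) hold by construction.

\end{document}
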